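# Computing the Shapley Value of Connectivity Games Faster than Listing the Connected Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value of a connectivity game can be computed by listing the $C$ connected coalitions of the underlying graph. Much faster methods exist for graphs of low treewidth. We ask whether listing can be beaten on *every* graph, and show that it can. For the unweighted and the vertex-weighted connectivity game, we compute all Shapley values exactly and deterministically in time and space $C^{23/24}$, up to a factor polynomial in the input size. The analysis rests on a new inequality, which says that only a polynomially small fraction of the connected sets of a graph have few connected subsets themselves. We also show that both games can be solved in polynomial time when a layout of bounded mim-width is given, and in quasi-polynomial time on almost all graphs.

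## 1 Introduction

One way to rank the members of a network is to treat them as players of a cooperative game and compare their Shapley values (Shapley, 1953). In the connectivity game of Amer and Giménez (2004), a group has value only if it induces a connected subgraph. Lindelauf et al. (2013) added vertex weights and used the resulting ranking to study covert organisations. Computing the values exactly is #P-hard, even without weights (Michalak et al., 2013).

Two exact methods have been developed for these games. The first lists the connected coalitions (Michalak et al., 2013; Skibski et al., 2019). On a graph with $n$ vertices and $C$ connected coalitions, it takes time $C\,n^{O(1)}$. The second, due to van der Zanden et al. (2022), is a dynamic program that takes time $2^{O(tw\log tw)}n^{O(1)}$ on graphs of treewidth $tw$.

To compare the two, van der Zanden et al. observed that $tw\le 2\log_2 C$. This suggests that dynamic programming should always improve on listing, but it does not prove it. Substituting the bound gives only $C^{O(\log\log C)}n^{O(1)}$, and on a complete graph their table has an entry for every coalition. This leads to the following question.

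> Is there a constant $\delta>0$ such that, on every graph, the Shapley value can be computed in time $C^{1-\delta}n^{O(1)}$?

If connected coalitions could have arbitrary values, the answer would be no, since each value would have to be read. For the unweighted and the vertex-weighted game, we show that the answer is yes, with $\delta=1/24$ (Theorem 1). No decomposition is needed and nothing is assumed about the graph. A running time of $(2-\delta)^n$ would not answer the question, because $C$ can be far smaller than $2^n$.

The algorithm grows a coalition one vertex at a time, splits what is left into components, and stores the subproblems that it has solved. These ingredients are classical. Storing small subproblems goes back at least to Robson (1986), and caching components is standard in model counting (Bacchus et al., 2003).

Our contribution is the analysis. Subproblems with many solutions cannot occur often, since each accounts for many coalitions. Subproblems with few solutions are the difficulty, because they need not have few vertices. A long induced path is an example, and a graph can contain exponentially many of these. We prove that they are nevertheless rare in comparison with $C$.

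For many dense networks, where both listing and treewidth fail, a much larger saving is possible. Given a layout of boolean-width $k$ and mim-width $m$, we obtain the running times $2^{O(k\log k)}n^{O(1)}$ and $n^{O(m)}$ (Theorem 2). The first extends the bound of van der Zanden et al. to a more general parameter, apart from the degree of the polynomial.

Efficient ways of counting connected sets were known for several classes, including permutation graphs (Colbourn et al., 1993) and graphs of bounded clique-width (Tittmann et al., 2011). For mim-width, Bergougnoux and Kanté (2021) solved the corresponding optimisation problems. Their method discards partial solutions and so does not count them. A recent preprint (arXiv:2612.51118) reports counting connected sets in time subexponential in $n+|E|$. That is faster than Theorem 1 when $\log C$ is proportional to $n+|E|$, but $\log C$ can be much smaller. We know of no earlier bound of the form $C^{1-\delta}n^{O(1)}$ for all graphs.

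Section 2 reduces both games to the evaluation of one polynomial. Section 3 presents the general algorithm and its analysis, Section 4 treats dense networks, and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Graphs and Connected Coalitions

Let $G=(V,E)$ be a simple undirected graph with $V=\{v_1,\dots,v_n\}$. We write $N(v)$ for the set of neighbours of $v$, and $N[S]$ for the set $S$ together with all its neighbours. A set $S\subseteq V$ is *connected* if it is nonempty and $G[S]$ is connected. The number of connected sets is $C$.

Give each vertex $u$ a variable $x_u$, write $x^S=\prod_{u\in S}x_u$, and let
$$\Pi_G=\sum_{S\text{ connected}}x^S .$$
The notation $O^*(\cdot)$ hides a factor polynomial in the input size.

### 2.2 Shapley Value and Connectivity Games

For a game $f:2^V\to\mathbb Q$ with $f(\emptyset)=0$, the Shapley value of player $u$ is
$$\Phi_u(f)=\sum_{S\subseteq V\setminus\{u\}}\frac{|S|!\,(n-1-|S|)!}{n!}\bigl(f(S\cup\{u\})-f(S)\bigr).$$
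The game $v^{conn}$ has value $1$ on connected sets with at least two vertices. Given rational weights $w(u)$, the game $v^{wconn2}$ has value $\sum_{u\in S}w(u)$ on each connected set $S$. Both games are zero elsewhere.

Let $B_j$ be the total value of the coalitions of size $j$, and let $B_j^u$ be the total over those that avoid $u$. Then
$$\Phi_u=\sum_{j=0}^{n-1}\frac{j!\,(n-1-j)!}{n!}\bigl(B_{j+1}-B^u_{j+1}-B^u_j\bigr).\tag{1}$$

To find these totals, evaluate $\Pi_G$ in the ring $\mathbb Q[z,\varepsilon]/(\varepsilon^2)$ at $x_u=z(1+w(u)\varepsilon)$. The coefficient of $z^j$ is the number of connected sets of size $j$, and the coefficient of $z^j\varepsilon$ is their total weight. Replacing one $x_u$ by $0$ gives the same numbers for the sets that avoid $u$.

Hence $n+1$ evaluations of $\Pi_G$ determine all Shapley values of both games. Every table entry below is a sum of at most $(n+1)^n$ terms $x^S$, so it has polynomial bit length.

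## 3 The Algorithm

We first state the result and describe the algorithm. We then bound the size of its table by two inequalities, one for subproblems with many solutions and one for subproblems with few.

**Theorem 1.** *For every graph with $C$ connected sets and rational vertex weights, the Shapley values of all players in $v^{conn}$ and $v^{wconn2}$ can be computed exactly and deterministically in time and space $O^*(C^{23/24})$.*

Consider sets $F\subseteq W\subseteq V$. We think of $W$ as the undecided vertices, and of $F$ as those among them that are adjacent to the coalition chosen so far. A set $Y\subseteq W$ is *feasible* for $(W,F)$ if every component of $G[Y]$ meets $F$. In particular, the empty set is feasible. Let $t(W,F)$ be the number of feasible sets, and let
$$Z(W,F)=\sum_{Y\text{ feasible}}x^Y.$$
The pair $(W,F)$ is a *state* if $W$ is connected and $F\ne\emptyset$. Every state has $t(W,F)\ge2$.

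**Listing 1.** Evaluation of $\Pi_G$. Here $V_i=\{v_{i+1},\dots,v_n\}$, and an empty product is $1$.

```
procedure Main
    return the sum over i of  x[v_i] · Split(V_i, N(v_i) ∩ V_i)

procedure Split(W, F)
    return the product of Solve(K, F ∩ K)
           over the components K of G[W] that meet F

procedure Solve(W, F)
    if (W, F) is not in the table then
        let v be the first vertex of F, and let W' = W \ {v}
        table[W, F] := Split(W', F ∩ W')
                       + x[v] · Split(W', (F ∪ N(v)) ∩ W')
    return table[W, F]
```

**Example 1.** On a complete graph, the algorithm stores only the $n-1$ states $(V_i,V_i)$ with $1\le i<n$. On a star with centre $v_1$, it stores one state for each leaf.

**Lemma 1.** *Listing 1 returns $\Pi_G$. The set $\mathcal M$ of stored states satisfies*
$$\sum_{(W,F)\in\mathcal M}t(W,F)\le nC .$$

*Proof.* Correctness follows from three observations.

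- Feasibility can be checked separately in each component of $G[W]$. In a component that misses $F$, only the empty set is feasible.
- Let $v\in F$ and $W'=W\setminus\{v\}$. A set avoiding $v$ is feasible exactly when it is feasible for $(W',F\cap W')$. A set $Y\ni v$ is feasible exactly when each component of $G[Y\setminus\{v\}]$ meets $F\cup N(v)$.
- For $Y\subseteq V_i$, the set $Y\cup\{v_i\}$ is connected exactly when $Y$ is feasible for $(V_i,N(v_i)\cap V_i)$.

By the first two, Split and Solve return $Z(W,F)$. By the third, Main returns $\Pi_G$.

Now consider the forest of calls to Solve when the table is not used. It contains every state of $\mathcal M$. A product of integers that are each at least $2$ is at least their sum. Setting all $x_u=1$ therefore shows that the $t$-values of the children of a call sum to at most the $t$-value of that call. Likewise, the $t$-values of the roots sum to at most $C$. So each level of the forest sums to at most $C$. There are at most $n$ levels, since $|W|$ decreases. ∎

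Lemma 1 says little about states with small $t$, and these can be numerous.

**Example 2.** Take vertices $u_0,\dots,u_j$, and join each consecutive pair by two paths of length two. There are $2^j$ induced paths $W$ from $u_0$ to $u_j$, and each has $t(W,\{u_0\})=2j+2$. A connected set can pass from $u_i$ to $u_{i+1}$ by either middle vertex or by both, which gives $C=\Theta(3^j)$.

We will show that the gap between two choices and three in this example persists in every graph.

*Search trees.* Fix a vertex $r$. For a connected set $W\ni r$, run the following search. Initially $r$ is the only seen vertex and the only vertex in a queue. When a vertex $v$ leaves the queue:

1. Let $D_v$ be the set of its unseen neighbours **in $G$**, and mark them all as seen.
2. Make the vertices of $J_v=D_v\cap W$ the children of $v$, and append them to the queue in index order.

This produces a spanning tree $T(W)$ of $G[W]$, rooted at $r$. The sets $D_v$, for $v\in W$, are disjoint, and their union is $N[W]\setminus\{r\}$.

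A *leaf* is a vertex without children, and a *fork* is a vertex with at least two. Deleting the edges from the forks to their children cuts $T(W)$ into paths, which we call *segments*. A segment that ends in a leaf is a *leg*. The other segments end in forks and are called *inner*.

We write $\ell$ for the number of leaves of $T(W)$, and $L_1,\dots,L_\ell$ for the numbers of vertices in its legs. There are at most $\ell-1$ inner segments, because
$$\sum_{v\text{ not a leaf}}(|J_v|-1)=\ell-1.\tag{2}$$

**Lemma 2.** *Let $b_1,b_2,\ldots$ be nonnegative numbers with sum $1/2$. Then*
$$\sum_{W\ni r\text{ connected}}4^{-(\ell-1)}\Bigl(2^{-(\ell-1)}\prod_{i=1}^{\ell}b_{L_i}\Bigr)^{1/4}\le C^{3/4}.$$

*Proof.* For a set $D$ of size $d\ge1$, define a probability distribution on its nonempty subsets by
$$\mu_D(J)=\frac{4^{-(|J|-1)}}{s_d},\qquad s_d=4\bigl((5/4)^d-1\bigr).$$
We have
$$s_d\le(2^d-1)^{3/4}.\tag{3}$$
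For $d\le3$ this is checked directly from $s_1=1$, $s_2=9/4$ and $s_3=61/16$. For $d\ge3$ we have $s_{d+1}/s_d=5/4+1/s_d<2^{3/4}$, so (3) follows by induction.

In the following definitions, products over $v$ run over the non-leaves of $T(W)$:
$$M(W)=\prod_v\mu_{D_v}(J_v),$$
$$P(W)=M(W)\,2^{-(\ell-1)}\prod_i b_{L_i},\qquad R(W)=M(W)\prod_v\bigl(2^{|D_v|}-1\bigr).$$

We bound the sums of $P$ and $R$ by two random experiments. In each, we run the search without a prescribed $W$ and choose $J_v\subseteq D_v$ when $v$ is processed. The *outcome* is the set of vertices that enter the queue.

*First experiment: $\sum_W P(W)\le1$.* Whenever a segment starts, that is, at $r$ and at each child of a fork, draw an independent limit for it. The limit is $L$ with probability $b_L$, and $\infty$ with probability $1/2$. Put $J_v=\emptyset$ if $D_v=\emptyset$ or if the position of $v$ in its segment equals the limit. Otherwise draw $J_v$ from $\mu_{D_v}$.

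A given $W$ is the outcome if each of its inner segments draws $\infty$, each leg draws its own size, and each non-leaf draws its children in $T(W)$. This has probability at least $P(W)$, and the bound follows.

*Second experiment: $\sum_W R(W)\le C$.* We first construct a coupling. Let $A$ be a uniformly random nonempty subset of $D$, and let $J$ have law $\mu_D$. Their sizes have weights proportional to $\binom dj$ and $\binom dj4^{-j}$ respectively, for $1\le j\le d$. Since $4^{-j}$ decreases, the sizes can be coupled so that $|J|\le|A|$. Taking initial parts of one independent, uniformly random ordering of $D$ gives a coupling with $J\subseteq A$.

Let $\kappa_D(J\mid A)$ be the conditional probability in this coupling. Then
$$\sum_{A:\,J\subseteq A\subseteq D}\kappa_D(J\mid A)=(2^d-1)\,\mu_D(J).\tag{4}$$

Now let a connected set $S\ni r$ guide the search. Put $J_v=\emptyset$ if $S\cap D_v=\emptyset$, and otherwise draw $J_v$ from $\kappa_{D_v}(\,\cdot\mid S\cap D_v)$. Let $Q(W\mid S)$ be the probability of outcome $W$.

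Fix $W$. For each non-leaf $v$ of $T(W)$, choose a set $A_v$ with $J_v\subseteq A_v\subseteq D_v$. For each leaf put $A_v=\emptyset$. The set $S=\{r\}\cup\bigcup_vA_v$ lies between $W$ and $N[W]$, so it is connected. It satisfies $S\cap D_v=A_v$, so different choices give different sets $S$, and
$$Q(W\mid S)=\prod_{v\text{ not a leaf}}\kappa_{D_v}(J_v\mid A_v).$$
Summing over the choices and using (4) gives $R(W)\le\sum_SQ(W\mid S)$. Therefore
$$\sum_WR(W)\le\sum_S\sum_WQ(W\mid S)\le C.$$

Hölder's inequality now gives $\sum_WP(W)^{1/4}R(W)^{3/4}\le C^{3/4}$. By (2) and (3),
$$M(W)\prod_v\bigl(2^{|D_v|}-1\bigr)^{3/4}\ge4^{-(\ell-1)}.$$
So $P(W)^{1/4}R(W)^{3/4}$ is at least the term of $W$ in the statement. ∎

It remains to account for the choice of $F$. Define
$$g_L=\sum_{\lambda_1+\dots+\lambda_j=L}\ \prod_{i=1}^j(\lambda_i+1)^{-5},$$
where the sum is over all sequences of positive integers, of any length, with total $L$. Put
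$$\sigma=\sum_{\lambda\ge1}(\lambda+1)^{-5}\le2^{-5}+3^{-5}+\int_3^\infty x^{-5}\,dx<\frac1{25}.$$
Then
$$\Gamma:=\sum_{L\ge1}g_L=\frac{\sigma}{1-\sigma}\le\frac1{24}.$$

**Lemma 3.** *For every connected set $W\ni r$,*
$$\sum_{F:\,r\in F\subseteq W}t(W,F)^{-5}\le\Bigl(\frac{25}{6}\Bigr)^{\ell-1}\prod_{i=1}^{\ell}g_{L_i}.$$

*Proof.* Given $F$, cut the segments of $T(W)$ into *pieces* by deleting the edge from each vertex of $F\setminus\{r\}$ to its parent. A piece is *fixed* if it contains a fork, and *loose* otherwise. Thus the fixed pieces are the last pieces of the inner segments.

Form a set $Y$ from all fixed pieces and an arbitrary initial part, possibly empty, of each loose piece. Let $y\in Y\setminus F$. Its parent is either in the same piece or a fork, and in both cases lies in $Y$. Walking upwards from any vertex of $Y$, we therefore reach $F$ without leaving $Y$. Hence $Y$ is feasible, and
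$$t(W,F)\ge\prod_{\text{loose pieces }K}(|K|+1).$$

The set $F$ is determined by the following data.

1. Which first vertices of segments lie in $F$. There are at most $2\ell-1$ segments and $r\in F$, so there are at most $4^{\ell-1}$ choices.
2. For each segment, the sequence of sizes of its loose pieces.

We sum $\prod_K(|K|+1)^{-5}$ over these sequences, one segment at a time. A leg with $L$ vertices contributes $g_L$. An inner segment contributes at most $\sum_{j\ge0}\sigma^j\le25/24$. There are at most $\ell-1$ inner segments, and $4\cdot25/24=25/6$. ∎

Together, the last two lemmas give our main inequality. It concerns all states of $G$, whether or not the algorithm reaches them.

**Lemma 4.** *For every graph,*
$$\sum_{\text{states }(W,F)}t(W,F)^{-5}\le n\,C^{3/4}.$$

*Proof.* Put $b_L=g_L/(2\Gamma)$, so that $\sum_Lb_L=1/2$. Since $2b_L\le1$,
$$g_L=\Gamma\cdot2b_L\le\frac{(2b_L)^{1/4}}{24}.$$
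Fix $r$. The right-hand side in Lemma 3 is then at most
$$\Bigl(\frac{25\cdot2^{1/4}}{144}\Bigr)^{\ell-1}\prod_ib_{L_i}^{1/4}\le\Bigl(\frac{2^{-1/4}}{4}\Bigr)^{\ell-1}\prod_ib_{L_i}^{1/4},$$
where we used $25\sqrt2<36$. By Lemma 2, the states with $r\in F$ contribute at most $C^{3/4}$. Now sum over $r$. ∎

*Proof of Theorem 1.* Write $1=t^{5/6}\cdot t^{-5/6}$ for each stored state. By Hölder's inequality and Lemmas 1 and 4,
$$|\mathcal M|\le\Bigl(\sum_{\mathcal M}t\Bigr)^{5/6}\Bigl(\sum_{\mathcal M}t^{-5}\Bigr)^{1/6}\le(nC)^{5/6}\bigl(nC^{3/4}\bigr)^{1/6}=n\,C^{23/24}.$$
Each stored state needs two computations of components and $O(n)$ table accesses and ring operations. If the table is a trie, each access takes polynomial time. One evaluation of $\Pi_G$ therefore takes time $O^*(C^{23/24})$. By Section 2.2, $n+1$ evaluations suffice. ∎

## 4 Dense Networks

A clique on $j$ vertices forces $C\ge2^j-1$ and treewidth at least $j-1$. We now show that large cliques need not be costly if the network can be cut up in a simple way.

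A *layout* is a rooted binary tree whose leaves are the vertices of $G$. We identify each node with the set $A$ of leaves below it, and define:

- $\nu(A)$, the number of distinct sets $N[X]\setminus A$ with $X\subseteq A$;
- $\operatorname{mim}(A)$, the largest size of an *induced matching across the cut*. This consists of vertices $u_1,\dots,u_j\in A$ and $y_1,\dots,y_j\notin A$ such that $u_ay_b\in E$ exactly when $a=b$.

The *boolean-width* of the layout is $\max_A\log_2\nu(A)$ (Bui-Xuan et al., 2011). Its *mim-width* is $\max_A\operatorname{mim}(A)$ (Vatshelle, 2012). The mim-width is at most the boolean-width, since the subsets of $\{u_1,\dots,u_j\}$ have distinct neighbourhoods. Every graph has a layout of boolean-width at most $tw+1$ (Adler et al., 2010).

**Theorem 2.** *Given a graph with rational vertex weights and a layout of boolean-width $k$ and mim-width $m\ge1$, all Shapley values of both games can be computed exactly in time*
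$$O^*\bigl(\min\{2^{O(k\log(m+1))},\,n^{O(m)}\}\bigr).$$

We may assume that $m$ is known. Indeed, an induced matching across a cut can be detected from the distinct sets $N[X]\setminus A$ within either bound, as explained at the end of the proof.

We colour components, as in Cut&Count (Cygan et al., 2011), but work over the rationals. Fix an integer $q$ with $1\le q\le n$. A *colouring* of $A$ consists of a set $S\subseteq A$ and a map $S\to\{1,\dots,q\}$ that is constant on each component of $G[S]$. Its weight is $x^S$.

The *signature* of a colouring records, for each $y\notin A$, the set of colours on the neighbours of $y$ in $S$. Any set of two or more colours is replaced by the symbol $\top$. A colour $c$ is *visible* if some entry is $\{c\}$.

**Lemma 5.** *At each node of the layout:*

1. *A signature has at most $m$ visible colours.*
2. *Every signature belongs to a colouring with $|S|\le4m$.*
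3. *At most $\min\{2^{2k\lceil\log_2(4m)\rceil},\,(4mn+1)^{4m}\}$ signatures have all their visible colours in $\{1,\dots,2m\}$.*

*Proof.* (1) For each visible colour $c$, take a vertex with entry $\{c\}$ and one of its neighbours of colour $c$. These pairs form an induced matching across the cut.

(2) Take a colouring with the given signature and $|S|$ minimum. For each $u\in S$, removing $u$ changes the entry of some vertex $y_u$. So $u$ is the only neighbour of $y_u$ with the colour of $u$, and $y_u$ sees at most one other colour.

Select each colour independently with probability $1/2$. Call $u$ good if its colour is selected and the other colour seen by $y_u$, if there is one, is not. Each $u$ is good with probability at least $1/4$. The pairs $(u,y_u)$ with $u$ good form an induced matching across the cut. Hence $|S|/4\le m$.

(3) Permuting the invisible colours does not change a signature. By (2), each signature in question thus belongs to a colouring with at most $4m$ vertices and with colours in $\{1,\dots,4m\}$. This gives the second bound.

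For the first, encode these colours by strings of $\lceil\log_2(4m)\rceil$ bits. Let $X_{i,b}$ consist of the vertices whose colour has bit $b$ in position $i$. The sets $N[X_{i,b}]\setminus A$ determine the signature. The entry of $y$ is empty if $y$ lies in none of them, and it is $\top$ if $y$ lies in both sets for some position. Otherwise they spell out the single colour that $y$ sees. Each of these sets has at most $2^k$ possible values. ∎

*Proof of Theorem 2.* The total weight of the colourings of $V$ is $\sum_Sq^{c(S)}x^S$, where $c(S)$ is the number of components of $G[S]$. This is a weighted form of the subgraph component polynomial of Tittmann et al. (2011). As a polynomial in $q$, it has degree at most $n$, constant term $1$ and linear coefficient $\Pi_G$. By interpolation, it suffices to evaluate it for $q=1,\dots,n$.

Put $h=\min\{q,2m\}$, and call a signature *short* if its visible colours lie in $\{1,\dots,h\}$. For each node $A$ and each short signature $\alpha$, we store one colouring with that signature and the total weight $f_A(\alpha)$ of all such colourings. At a leaf of the layout, there are only $q+1$ colourings to inspect.

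Let $A$ and $B$ be siblings. Two colourings of $A$ and $B$ are *compatible* if their union is a colouring, that is, if no edge joins different colours. This can be decided from either colouring together with the signature of the other. It therefore depends only on the two signatures, and can be tested on the stored colourings. The two signatures also determine the signature of the union. Thus
$$f_{A\cup B}(\gamma)=\sum f_A(\alpha)f_B(\beta),$$
where the sum is over all compatible pairs $(\alpha,\beta)$ that produce $\gamma$.

Let $\gamma$ be short, with $i$ visible colours. Each of them is visible in $\alpha$ or $\beta$. Group the pairs by the set $H$ of *additional* colours that are visible in $\alpha$ or $\beta$. By Lemma 5(1), $i+|H|\le h$. By symmetry of the colours, the total of a group depends only on $j=|H|$. We may therefore sum over short pairs alone, provided that we multiply each term by
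$$\binom{q-i}{j}\Big/\binom{h-i}{j}.$$
The same symmetry shows that every short $\gamma$ arises from a short pair, which supplies a colouring to store.

Each node is thus processed in time quadratic in the bound of Lemma 5(3), up to a polynomial factor. The root has one signature, and its entry is the required total.

Finally, we explain how to find $m$. We have $\operatorname{mim}(A)\ge j$ exactly when there are $j$ subsets of $A$ that each have a neighbour outside $A$ which is adjacent to none of the others. To test this, ignore the edges inside $A$ and generate all signatures with $j$ colours, adding the vertices of $A$ one at a time. Then check whether one of them has all $j$ colours visible. Ignoring these edges changes neither $\nu(A)$ nor $\operatorname{mim}(A)$. Only values $j\le m+1\le2m$ are tried, so Lemma 5(3) again bounds the work. ∎

**Corollary 3.** *All Shapley values of both games can be computed in polynomial time on interval, circular-arc, permutation and convex graphs. On all but an $o(1)$ fraction of the graphs with vertex set $V$, they can be computed in time $O^*(n^{O(\log n)})$.*

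*Proof.* For the four classes, layouts of mim-width at most $2$ can be found in polynomial time (Belmonte and Vatshelle, 2013).

For the second claim, let $s=\lceil2\log_2n\rceil$. In a uniformly random graph, the probability that some two disjoint $s$-sets have no edge between them is at most $\binom ns^22^{-s^2}\le1/(s!)^2=o(1)$. An induced matching of size $2s$ across a cut would give two such sets. So with probability $1-o(1)$, every layout has mim-width below $2s$. ∎

## 5 Conclusions

Up to polynomial factors, listing the connected coalitions can be improved from $C$ to $C^{23/24}$ on every graph, for both games considered here. Changing the coefficients in (1) gives the same bounds for the Banzhaf value. Listing 1 uses no subtraction, so evaluating it in the $(\max,+)$ semiring also finds the maximum weight of a connected set within the same time. We have not implemented either algorithm.

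We do not expect $23/24$ to be optimal. Our analysis counts all states with few feasible sets, including those that the algorithm never reaches, and it makes no use of the vertex order. There is a limit to this approach: by Example 2, the exponent $3/4$ in Lemma 4 cannot be lowered below $\log_32\approx0.63$, whichever constant replaces $5$.

Two questions remain. What is the smallest exponent that any algorithm can achieve on all graphs? Can a running time of $O^*(C^{1-\delta})$ be achieved in polynomial space?
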